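# A SHORT PROOF OF CONVERGENCE FOR SMOOTHING-SAMC

Claude

*Autonomous unpublished manuscript*

Liang [*Ann. Statist.* **37** (2009) 2626–2654] proved that the weights of the smoothing stochastic approximation Monte Carlo (SSAMC) algorithm converge almost surely. In this paper, we give a short proof that uses no ergodic theorem for Markov chains, no Poisson equation and no general theorem on stochastic approximation. It rests on a one-sided inequality that follows from detailed balance and holds uniformly over all weights. As a result, the assumption that the weights stay in a compact set can be dropped, and the conditions on the gain factors and the smoothing bias can be relaxed. A separate short argument gives Liang's theorem for general stochastic approximation algorithms.

*AMS 2000 subject classifications.* 60J22, 65C05.

*Key words and phrases.* Detailed balance, Markov chain Monte Carlo, smoothing, stochastic approximation Monte Carlo, Wang–Landau algorithm.

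## 1. Introduction.

A Metropolis–Hastings (MH) chain can remain for a long time near one mode of its target. The Wang–Landau algorithm [Wang and Landau (2001)] and stochastic approximation Monte Carlo (SAMC) [Liang, Liu and Carroll (2007)] counter this by penalizing the regions already visited. Let $\psi$ be an unnormalized density on a space $\mathcal X$ that is partitioned into subregions $E_1,\dots,E_m$. For $\theta\in\mathbb R^m$, define the probability density

$$f_\theta(x)\propto\sum_{i=1}^m e^{-\theta_i}\psi(x)I(x\in E_i).\tag{1}$$

Fix a positive probability vector $\boldsymbol\pi$, and put $Z_i=\int_{E_i}\psi(x)\,dx$ and $\breve\theta_i=\log(Z_i/\pi_i)$. Then $f_{\breve\theta}$ gives mass $\pi_i$ to $E_i$. SAMC learns $\breve\theta$, up to an additive constant, while it samples. The SSAMC algorithm of Liang (2009) draws several samples per iteration and smooths their frequencies before updating $\theta$.

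The existing convergence proofs have several layers. Liang (2009) obtains a minorization from Roberts and Tweedie (1996), lifts it to a product space, and invokes the regularity theory for the Poisson equation in Andrieu, Moulines and Priouret (2005). He then decomposes the noise and runs an excursion argument, both adapted from a manuscript of Tadić. The weights are assumed throughout to lie in a compact set. Atchadé and Liu (2010) treat the Wang–Landau algorithm with random gain factors. Fort et al. (2015) dispense with compactness when the proposal is symmetric and bounded below on all of $\mathcal X\times\mathcal X$, by adding a recurrence theorem to the Poisson equation approach. Dai and Liu (2020) interpret the algorithm as stochastic gradient descent. They assume geometric ergodicity uniformly in $\theta$ and also conclude with a general stochastic approximation theorem.

In this paper, we show that the chain need not be proved to mix. It suffices to bound the time average of one function from above. That function is $e^{\theta_i-\breve\theta_i}$ on $E_i$, suitably normalized. Detailed balance shows that its expected time average is at most the harmonic mean of its values, up to an error that is small uniformly in $\theta$. A relative entropy decreases whenever the time average is below the arithmetic mean. Convergence then comes from the inequality between the two means.

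Several ingredients are borrowed. Fort et al. (2015) use a closely related relative entropy as a Lyapunov function. Benaïm and Bréhier (2016) observe, for diffusions, that a time change by the bias makes the invariant law independent of the bias. We use a discrete version of this, together with a comparison of Dirichlet forms in the manner of Diaconis and Saloff-Coste (1993). Freezing the parameter over a block of iterations is classical [Kushner and Yin (2003)], and the final supermartingale is that of Robbins and Siegmund (1971). What we have not found in earlier work is the uniform one-sided bound, Lemma A.2, and the proof built on it.

Section 2 recalls the algorithm and describes the result. Section 3 explains the idea on three states, and Section 4 compares the proofs. Formal statements and complete proofs are in the Appendix.

## 2. Smoothing-SAMC algorithm.

Let $P_\theta$ be the MH kernel with proposal density $q(x,y)$ and invariant density $f_\theta$. Starting from any state and any $\theta_0$, iteration $t$ runs as follows.

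SSAMC ALGORITHM.

(a) (*Sampling*) Continue the chain for $\kappa$ steps with the kernel $P_{\theta_t}$. Let $\mathbf e_t$ be the vector counting the new samples in each subregion.

(b) (*Smoothing*) Compute a smoothed version $\widehat{\mathbf p}_t$ of $\mathbf e_t/\kappa$.

(c) (*Weight updating*) With $\mathbf 1=(1,\dots,1)$, set

$$\theta_{t+1}=\theta_t+\gamma_{t+1}(\widehat{\mathbf p}_t-\boldsymbol\pi)+c_t\mathbf 1.\tag{2}$$

The shift $c_t$ has no effect on the samples. Liang (2009) assumes that it can always be chosen to return $\theta_{t+1}$ to a fixed compact set. We allow any shifts, including $c_t\equiv0$.

Liang's gain factors are positive and nonincreasing, with

$$\sup_t|\gamma_{t+1}^{-1}-\gamma_t^{-1}|<\infty,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^\zeta<\infty\quad\text{for all }\zeta>1.\tag{3}$$

For SSAMC we need only positivity and the following consequences of (3):

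$$\gamma_{t+1}/\gamma_t\to1,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.\tag{4}$$

Of the smoother we require only that, for some deterministic numbers $b_t$,

$$\|\widehat{\mathbf p}_t-\mathbf e_t/\kappa\|\le b_t\to0.\tag{5}$$

Liang allows $b_t=O(\gamma_t^\tau)$ with $\tau>0$. His Nadaraya–Watson estimator has a kernel of bounded support and a bandwidth tending to zero. It therefore eventually gives no weight to neighboring subregions, and $b_t=0$ for large $t$.

The assumptions on the sampler are as follows.

($S_1$) The space $\mathcal X$ is finite, with counting measure, or compact in a Euclidean space, with Lebesgue measure. It is the support of the target, so its nonempty relatively open subsets have positive measure. The function $\psi$ is bounded away from $0$ and $\infty$.

($S_2$) (*Local positivity*) There are $\epsilon_1,\epsilon_2>0$ such that $q(x,y)\ge\epsilon_2$ whenever $\|x-y\|\le\epsilon_1$.

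($S_3$) (*Irreducibility*) If $A$ and $A^c$ both have positive measure, then $q(x,y)q(y,x)$ does not vanish almost everywhere on $A\times A^c$.

This is the setting of Liang (2009), with local positivity understood as in Roberts and Tweedie (1996), from whom he takes both that condition and irreducibility. Condition ($S_3$) holds for every irreducible MH chain, and follows from ($S_1$) and ($S_2$) when $\mathcal X$ is connected. We list it because the weights of mutually inaccessible subregions cannot be learned.

Under these assumptions we show that, almost surely,

$$\theta_{ti}-\theta_{tj}\longrightarrow\log(Z_i/\pi_i)-\log(Z_j/\pi_j)\qquad\text{for all }i,j.\tag{6}$$

This is Liang's conclusion that $\theta_t$ converges to $\breve\theta$ up to an arbitrary additive constant.

## 3. An illustrative example.

Let $\mathcal X=\{1,2,3\}$, $E_i=\{i\}$, $\psi\equiv1$ and $\pi_i=1/3$. Each neighboring state is proposed with probability $1/3$, and otherwise the chain stays put. Take $\theta=(2L,3L,0)$ with $L$ large, and start at state 1.

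Nearly all the mass of $f_\theta$ is at state 3, but the chain leaves state 1 only with probability $e^{-L}/3$ per step. Hence no mixing bound can hold uniformly in $\theta$. Moreover, while the chain waits, $\theta$ moves in the direction $(2,-1,-1)/3$. This *increases* its Euclidean distance from the line of solutions $\mathbb R\mathbf 1$.

Now consider $v(\theta)=\log(\frac13\sum_ie^{\theta_i})-\frac13\sum_i\theta_i$. Its derivative in that direction is

$$\frac{e^{2L}}{e^{2L}+e^{3L}+1}-\frac13\le e^{-L}-\frac13<0.$$

Thus $v$ decreases although the chain is far from equilibrium. All that matters is that the chain avoids the most heavily penalized state. Lemma A.2 is the general form of this observation.

## 4. Discussion.

The whole proof for SSAMC is Section A.4. It consists of a covering argument, the one-sided bound and a supermartingale. The only limit theorem it quotes is that nonnegative supermartingales converge. Since the one-sided bound is uniform in $\theta$, stability and convergence are obtained together. Since the blocks have a fixed length, multiple sampling costs nothing, and the smoothing bias is absorbed in an $o(1)$ term.

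That argument uses the form of the MH acceptance probability, so it does not apply to Liang's theorem for abstract kernels. We prove that theorem separately in Section A.3. There we use growing blocks whose total gain tends to zero, a device employed by Qian et al. (2026) for contractive recursions. Under (3) the block errors are absolutely summable, so neither the Poisson equation nor a martingale is needed.

## APPENDIX: THEORETICAL RESULTS ON SSAMC

Sections A.1 and A.2 state the two theorems, numbered as in Liang (2009). Sections A.3 and A.4 prove them. Section A.4 is independent of Sections A.2 and A.3 and may be read first. The letter $C$ denotes deterministic constants that do not depend on $\theta$, on the state or on any time index.

### A.1. A convergence theorem for SSAMC.

THEOREM A.1. *Assume* ($S_1$)–($S_3$), (4) *and* (5), *and let $Z_i>0$ for all $i$. Then* (6) *holds almost surely, for every starting point and every choice of shifts. If also $\sum_t\gamma_{t+1}b_t<\infty$, then $\theta_t$ itself converges to $\breve\theta+\mathrm{Const}\cdot\mathbf 1$ on almost every path with finitely many nonzero shifts.*

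The summability condition holds under (3) when $b_t=O(\gamma_t^\tau)$.

Empty subregions are covered as well. Let $\nu$ be the sum of their $\pi_j$ divided by the number of nonempty subregions. Up to a shift, the nonempty coordinates obey (2) with the probability vector $(\pi_i+\nu)$, so the theorem applies to them with $\pi_i+\nu$ in place of $\pi_i$. Relative to their average, an empty coordinate has increments $-\gamma_{t+1}(\pi_j+\nu+o(1))$, and so tends to $-\infty$.

### A.2. A convergence theorem for a general stochastic approximation algorithm.

Consider a recursion with values in a compact set $\Theta\subset\mathbb R^d$,

$$\theta_{t+1}=\theta_t+\gamma_{t+1}H(\theta_t,\mathbf x_{t+1})+\gamma_{t+1}^{1+\tau}\eta_{t+1}.\tag{7}$$

Here $\tau>0$, the law of $\mathbf x_{t+1}$ given the past is $\mathbf P_{\theta_t}(\mathbf x_t,\cdot)$, and the $\eta_t$ are uniformly bounded functions of the samples up to time $t$. Write $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

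($A_1$) The gain factors are positive, nonincreasing and satisfy (3).

($A_2$) Each $\mathbf P_\theta$ is irreducible and aperiodic. For each $\theta$, some power $Q$ of $\mathbf P_\theta$ satisfies

$$QV\le\lambda V+bI_S,\qquad Q(\mathbf x,\cdot)\ge\delta\mu(\cdot)\quad(\mathbf x\in S),\tag{8}$$

for a bounded function $V\ge1$, a set $S$, a probability measure $\mu$ and constants $\lambda<1$, $b<\infty$, $\delta>0$. The function $H$ is bounded, and for some $\beta\in(0,1]$,

$$\|H(\theta,\mathbf x)-H(\theta',\mathbf x)\|+\|\mathbf P_\theta(\mathbf x,\cdot)-\mathbf P_{\theta'}(\mathbf x,\cdot)\|_{TV}\le C\|\theta-\theta'\|^\beta.\tag{9}$$

Let $\mathbf f_\theta$ be the invariant law of $\mathbf P_\theta$. Put $h(\theta)=\int H(\theta,\mathbf x)\mathbf f_\theta(d\mathbf x)$ and $\mathcal L=\{\theta\in\Theta:h(\theta)=0\}$.

($A_3$) There is a continuously differentiable $v$ with $\dot v:=\nabla v\cdot h<0$ on $\Theta\setminus\mathcal L$. Either $\Theta$ is convex, or $v$ has a Lipschitz gradient on the convex hull of $\Theta$.

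Condition ($A_2$) follows from Liang's drift conditions when the drift function is bounded, as his theorem assumes. The last sentence of ($A_3$) is not in his statement. However, his proof expands $v$ along segments and uses a Lipschitz constant for $\nabla v$, which is the second alternative. For convex $\Theta$, such as the cube he works with, we do not need that constant.

THEOREM A.2. *Under* ($A_1$)–($A_3$), *the distance from $\theta_t$ to $\mathcal L$ tends to zero almost surely.*

### A.3. Proof of Theorem A.2.

*Fixed parameter.* We quote one textbook fact: an irreducible aperiodic kernel, some power of which satisfies (8) with $V$ bounded, converges to its invariant law in total variation, uniformly in the starting point [Meyn and Tweedie (1993), Proposition 5.4.5 and Theorem 16.0.2]. Hence

$$D_n(\theta)=\sup_{\mathbf x,\mathbf y}\|\mathbf P^n_\theta(\mathbf x,\cdot)-\mathbf P^n_\theta(\mathbf y,\cdot)\|_{TV}$$

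decreases to zero for each $\theta$. Each $D_n$ is continuous by (9), so Dini's theorem gives an $n$ with $D_n\le1/2$ on $\Theta$. As $D_{n+j}\le D_nD_j$, there is a $\rho<1$ such that $\|\mathbf P_\theta^n(\mathbf x,\cdot)-\mathbf f_\theta\|_{TV}\le C\rho^n$ for all $n$, $\theta$ and $\mathbf x$.

This has two consequences. First, by (9), $\|h(\theta)-h(\theta')\|\le C\rho^n+Cn\|\theta-\theta'\|^\beta$ for all $n\ge1$. Taking $n=\lceil\|\theta-\theta'\|^{-\beta/2}\rceil$ gives

$$\|h(\theta)-h(\theta')\|\le C\|\theta-\theta'\|^{\beta/2}.\tag{10}$$

Second, let $(\mathbf y_j)$ be a $\mathbf P_\theta$-chain with any starting point. The expected inner product of $H(\theta,\mathbf y_i)-h(\theta)$ and $H(\theta,\mathbf y_j)-h(\theta)$ is $O(\rho^{|i-j|})$. Expanding the square therefore gives

$$E\Big\|\frac1\ell\sum_{j=1}^\ell H(\theta,\mathbf y_j)-h(\theta)\Big\|\le C\ell^{-1/2}.\tag{11}$$

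*Blocks.* Put $t_1=1$, $\ell_n=\lceil\gamma_{t_n}^{-\beta/3}\rceil$, $t_{n+1}=t_n+\ell_n$ and $a_n=\ell_n\gamma_{t_n}$. Then $a_n\le C\gamma_{t_n}^{2/3}$ and $\sum a_n=\infty$. For $t_n\le s\le t_{n+1}$, (3) and (7) give

$$1\le\gamma_{t_n}/\gamma_s\le1+Ca_n,\qquad\|\theta_s-\theta_{t_n}\|\le Ca_n.\tag{12}$$

Consequently,

$$\theta_{t_{n+1}}-\theta_{t_n}=a_n\Big\{\frac1{\ell_n}\sum_{j=1}^{\ell_n}H(\theta_{t_n},\mathbf x_{t_n+j})+O(a_n^\beta+\gamma_{t_n}^\tau)\Big\}.$$

Each transition in the block is within $Ca_n^\beta$ of $\mathbf P_{\theta_{t_n}}$ in total variation. Replacing the transitions one at a time shows that, given the past, the law of the block is within $C\ell_na_n^\beta\le C\gamma_{t_n}^{\beta/3}$ of that of a $\mathbf P_{\theta_{t_n}}$-chain. Let $r_n=\theta_{t_{n+1}}-\theta_{t_n}-a_nh(\theta_{t_n})$ and $\alpha=\min(\beta/6,\tau)$. By (11), (12) and (3),

$$\sum_n\big(E\|r_n\|+a_n^{1+\beta/2}\big)\le C\sum_na_n\gamma_{t_n}^\alpha\le C\sum_t\gamma_t^{1+\alpha}<\infty.\tag{13}$$

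*Descent.* Fix a path with $\sum\|r_n\|<\infty$, which by (13) is almost every path. If $\Theta$ is convex, the mean value theorem and (10) give a point $\bar\theta_n$ between $\theta_{t_n}$ and $\theta_{t_{n+1}}$ such that

$$v(\theta_{t_{n+1}})-v(\theta_{t_n})=a_n\dot v(\bar\theta_n)+O\big(\|r_n\|+a_n^{1+\beta/2}\big).$$

If $\nabla v$ is Lipschitz, the same holds with $\bar\theta_n=\theta_{t_n}$. Since $v$ is bounded and $\dot v\le0$, summation yields $\sum a_n|\dot v(\bar\theta_n)|<\infty$.

We finish with the usual argument for Barbalat's lemma. Let $\varepsilon>0$. By (12) and the uniform continuity of $\dot v$, there is a $\delta>0$ such that $|\dot v(\bar\theta_j)-\dot v(\bar\theta_n)|\le\varepsilon$ whenever $j\ge n$ and $a_n+\dots+a_j\le\delta$. If $n$ is large and $|\dot v(\bar\theta_n)|\ge2\varepsilon$, these indices $j$ contribute at least $\varepsilon\delta/2$ to the tail of the convergent series. This can happen for only finitely many $n$. Thus $\dot v(\bar\theta_n)\to0$, and by (12) every limit point of $(\theta_t)$ lies in $\{\dot v=0\}=\mathcal L$. □

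### A.4. Proof of Theorem A.1.

Write $\breve f=f_{\breve\theta}$, and define

$$k(x,y)=\min\{1,\ \breve f(x)q(x,y),\ \breve f(y)q(y,x)\}.$$

The first lemma is a standard Poincaré inequality, which does not involve $\theta$.

LEMMA A.1. *We have $\delta:=\inf_x\int k(x,y)\,dy>0$. There is a constant $C$ such that, for all bounded measurable $g$,*

$$\iint|g(x)-g(y)|\,dx\,dy\le C\iint k(x,y)|g(x)-g(y)|\,dx\,dy.$$

PROOF. Cover $\mathcal X$ by finitely many nonempty relatively open sets $U_i$ of diameter at most $\epsilon_1$. Each has positive measure, and $k$ is bounded away from zero on each $U_i\times U_i$. This proves $\delta>0$. It also gives $\int_{U_i}|g-g_i|\le C\mathcal E$, where $g_i$ is the average of $g$ on $U_i$ and $\mathcal E$ is the double integral on the right.

Call $i$ and $j$ adjacent if $\iint_{U_i\times U_j}k>0$. For such a pair, integrating

$$|g_i-g_j|\le|g_i-g(x)|+|g(x)-g(y)|+|g(y)-g_j|$$

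against $k\le1$ over $U_i\times U_j$ gives $|g_i-g_j|\le C\mathcal E$.

The adjacency graph is connected. Indeed, if $A$ is the union of the sets in one component, then $k=0$ almost everywhere on $A\times A^c$, so $A^c$ is null by ($S_3$). Every $U_j$ thus overlaps a set of that component in positive measure, and is adjacent to it. It follows that $\int|g-g_1|\le C\mathcal E$, which implies the claim. □

For $\theta\in\mathbb R^m$, define normalized weights and their arithmetic and harmonic means by

$$w_i=\frac{e^{\theta_i-\breve\theta_i}}{\sum_je^{\theta_j-\breve\theta_j}},\qquad\mathrm{AM}(\theta)=\sum_i\pi_iw_i,\qquad\mathrm{HM}(\theta)=\Big(\sum_i\frac{\pi_i}{w_i}\Big)^{-1}.$$

We also regard $w$ as the function on $\mathcal X$ equal to $w_i$ on $E_i$. By (1), $f_\theta=\mathrm{HM}(\theta)\breve f/w$, and $f_\theta\le\psi/Z_i$ on $E_i$. Hence

$$\int wf_\theta=\mathrm{HM}(\theta),\qquad f_\theta\le C.\tag{14}$$

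LEMMA A.2. *There is a constant $C_0$ such that, for all $\theta\in\mathbb R^m$, $x\in\mathcal X$ and $n\ge1$,*

$$\frac1n\sum_{j=1}^nP_\theta^jw(x)\le\mathrm{HM}(\theta)+\frac{C_0}{\sqrt n}.$$

PROOF. Let $g=n^{-1}\sum_{j=0}^{n-1}P_\theta^jw$ and $M=\sup g$. The left side is $P_\theta g(x)\le M$, so it suffices to bound $M$. We have $0\le g\le1$, $\int gf_\theta=\mathrm{HM}(\theta)\le M$, and

$$g-P_\theta g=(w-P_\theta^nw)/n\le w/n.$$

Multiply the last inequality by $\breve f/w$. By the definition of the MH kernel, the result is

$$\int K(x,y)\{g(x)-g(y)\}\,dy\le\frac{\breve f(x)}n,\tag{15}$$

where

$$K(x,y)=\min\Big\{\frac{\breve f(x)q(x,y)}{w(x)},\ \frac{\breve f(y)q(y,x)}{w(y)}\Big\}.$$

The function $K$ is symmetric, and $K\ge k$ because $w\le1$. This is the source of the uniformity in $\theta$.

Multiplying (15) by $g(x)$, integrating and using symmetry, we get

$$\frac12\iint K(x,y)\{g(x)-g(y)\}^2\,dx\,dy\le\frac1n.$$

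Therefore, by (14), Lemma A.1 and the Cauchy–Schwarz inequality,

$$\int|g-\mathrm{HM}(\theta)|\le\iint|g(x)-g(y)|f_\theta(y)\,dx\,dy\le\frac C{\sqrt n}.\tag{16}$$

To pass from this integral to the supremum, use (15) once more. For every $x$,

$$\begin{aligned}\delta\{M-\mathrm{HM}(\theta)\}-\int|g-\mathrm{HM}(\theta)|&\le\int k(x,y)\{M-g(y)\}\,dy\\&\le\int K(x,y)\{M-g(y)\}\,dy\\&\le\frac{\breve f(x)}n+\{M-g(x)\}\frac{\breve f(x)}{w(x)}.\end{aligned}$$

With $\theta$ and $n$ fixed, choose a sequence of points $x$ along which $g(x)\to M$. The last term tends to zero, and (16) gives $M-\mathrm{HM}(\theta)\le C_0/\sqrt n$. □

PROOF OF THEOREM A.1. Shifts affect neither the samples nor (6), so take $c_t\equiv0$. Let

$$v(\theta)=-\frac1m\sum_{i=1}^m\log(mw_i).$$

Its gradient is $w-\mathbf 1/m$, and its Hessian $\operatorname{diag}(w)-ww^T$ is bounded.

As functions of $w$, both $v$ and $\mathrm{AM}-\mathrm{HM}$ extend continuously to the closed simplex, with $v=\infty$ and $\mathrm{HM}=0$ on the boundary. By the inequalities between the arithmetic, geometric and harmonic means, both are positive except at $w=\mathbf 1/m$, where they vanish. So (6) will follow from $v(\theta_t)\to0$.

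Fix $\varepsilon>0$. By compactness of the simplex, there is a $\sigma>0$ such that

$$\mathrm{AM}(\theta)-\mathrm{HM}(\theta)\ge3\sigma\qquad\text{whenever }v(\theta)\ge\varepsilon.\tag{17}$$

Fix an integer $\ell$ with $C_0/\sqrt{\kappa\ell}\le\sigma$. Below, each $o(1)$ is bounded by a deterministic sequence tending to zero as $t\to\infty$.

*One block.* Let $\mathcal F_t$ be the history before iteration $t$. Let $F_t$ be the vector of relative frequencies of the subregions among the next $\kappa\ell$ samples. By (2), (4) and (5),

$$\theta_{t+\ell}-\theta_t=\ell\gamma_t\{F_t-\boldsymbol\pi+o(1)\}.$$

The coordinates of $F_t-\boldsymbol\pi$ sum to zero, so Taylor's formula gives

$$\Delta_t:=v(\theta_{t+\ell})-v(\theta_t)=\ell\gamma_t\{w(\theta_t)\cdot F_t-\mathrm{AM}(\theta_t)+o(1)\}.\tag{18}$$

Compare these samples with a chain that starts at the same state and keeps the parameter $\theta_t$. Use the same proposals and uniform variables for both until they first differ. A move from $E_i$ to $E_j$ is accepted with probability $\min(1,Re^{\theta_i-\theta_j})$, where $R$ does not depend on $\theta$. This is a 1-Lipschitz function of $\theta_i-\theta_j$. The parameter moves by $O(\gamma_t)$ during the block, so the two chains agree for all $\kappa\ell$ steps with conditional probability $1-o(1)$.

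Since $w(\theta_t)\cdot F_t\in[0,1]$ is the average of the function $w$ over the block, Lemma A.2 yields

$$E\{w(\theta_t)\cdot F_t\mid\mathcal F_t\}\le\mathrm{HM}(\theta_t)+\sigma+o(1).$$

Together with (17) and (18), this gives a deterministic $t_0$ such that, for $t\ge t_0$,

$$|\Delta_t|\le C\gamma_t,\qquad\text{and}\qquad E(\Delta_t\mid\mathcal F_t)\le-\sigma\gamma_t\ \text{ on }\{v(\theta_t)\ge\varepsilon\}.\tag{19}$$

*Convergence.* Put $Y_t=\max\{v(\theta_t)-\varepsilon,0\}$. Then $Y_{t+\ell}\le|Y_t+\Delta_t|$, so (19) gives

$$E(Y_{t+\ell}^2\mid\mathcal F_t)\le Y_t^2-2\sigma\gamma_tY_t+C\gamma_t^2.$$

With $s$ and $t$ restricted to the progression $t_0,t_0+\ell,t_0+2\ell,\dots$, the process

$$Y_t^2+2\sigma\sum_{s<t}\gamma_sY_s+C\sum_{s\ge t}\gamma_s^2$$

is therefore a nonnegative supermartingale, and it converges almost surely. Hence, along the progression, $\sum\gamma_sY_s<\infty$ and $Y_t$ converges. By (4), $\sum\gamma_s=\infty$ along the progression, so the limit is zero. The one-step increments of $v(\theta_t)$ tend to zero, so $\limsup v(\theta_t)\le\varepsilon$ along all integers. Letting $\varepsilon\downarrow0$ through a sequence proves (6).

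Finally, an unshifted iteration changes $\sum_i\theta_{ti}$ by at most $C\gamma_{t+1}b_t$. If these bounds are summable and only finitely many shifts occur, then $\sum_i\theta_{ti}$ converges. Combined with (6), this proves the last assertion. □
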